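# Temporal Tags Delay but Do Not Prevent Preference Learning in Wireless Video Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**—A video caching platform can conceal content IDs from the base station by replacing them with tags and redrawing the mapping periodically. This paper asks whether doing so hides the users' preferences, and for how long. In the popularity-preference request model of Pervej and Molisch, we show that it does not. Even if the mapping is redrawn in every slot, the slots in which two users' tags coincide almost surely determine both users' request laws, up to the names of the genres. We then find the delay that re-tagging buys, up to a constant factor, in a Poisson session model with $U$ users and $G$ genres. If an opening tag serves $\rho\le1$ sessions on average before it expires, the observation time needed to learn the preferences grows by the factor $\Theta\big(G\rho^{-\lceil\log_UG\rceil}\big)$, provided $\log_UG$ stays away from the integers.

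**Index Terms**—Identifiability, orbit recovery, privacy, sample complexity, video caching.

## I. Introduction

Caching at the wireless edge requires a content service provider (CSP) to work with a network operator that may be its competitor. Pervej and Molisch [1], [2] protect the demand information in two ways. The request predictor is trained by resource-aware hierarchical federated learning (RawHFL), so the datasets stay on the devices. In addition, the base station (BS) handles only *temporal tags*, whose mapping to the content is changed periodically. They analyze the first mechanism but not the second. Yet a BS that sees tags knows which users request the same title under the same mapping.

Related leakage has been studied for fixed mappings. In [3], Takbiri *et al.* determined how many observations suffice to match anonymized traces to users. Oya and Kerschbaum [4] and Kamara *et al.* [5] attacked encrypted search through the equality pattern of Markov queries, using auxiliary knowledge of the query law. In our problem the mapping keeps changing and the request laws are unknown.

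Statistically, re-tagging is an orbit recovery problem. For fixed dimension and strong Gaussian noise, the sample complexity of such problems is governed by the least degree of invariants that identify the signal [6], [7]. For shuffled matrices, Edidin and Katz reported numerical evidence that degree three suffices when, in our notation, $U\gtrsim\sqrt G$ [8, Sec. 1]. In high dimension, Romanov *et al.* located the noise level at which hidden labels begin to cost samples [9], [10]. Han and Niles-Weed compared shuffled samples with independent ones [11]. For noiseless random tensors of order $k$ in dimension $U$, Jha *et al.* gave decomposition algorithms for ranks up to the information-theoretic threshold $U^{k-1}$ [12].

These results leave our question open. The bounds of [6], [7] do not give the dependence on the dimensions, and those of [9], [10] have no matching upper bounds at low signal strength. The comparison in [11] is accurate to second order in the signal strength, whereas we need every order. Generic identifiability of hidden Markov models [13] does not apply either, since the request chains are sparse and generally singular.

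We therefore prove two results. Theorem 1 shows that, in the request model of [1], even slot-by-slot re-tagging fails against a patient BS with only two users. Theorem 2 gives matching upper and lower bounds on the required observation time in a session model. The exponent of the refresh period turns out to be an integer that jumps whenever $U$ crosses $G,G^{1/2},G^{1/3},\dots$

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $U$, $G$ | Numbers of users and genres |
| $p_{u,g}$, $\Upsilon$ | Genre preference; Dirichlet parameter |
| $\upsilon_u$ | Probability of requesting the most similar title |
| $d_g$ | Steps before the walk in genre $g$ enters its cycle |
| $X=(x_{u,g})$ | Unnormalized preferences |
| $\rho$ | Mean number of sessions per genre per epoch |
| $Y^t$, $T$ | Shuffled counts of epoch $t$; number of epochs |

## II. System Model

### A. Network and Tag Model

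Time is divided into epochs. In each epoch, the CSP draws a fresh uniform bijection from titles to tags, common to all users. For each request, the BS sees only the user, the time and the tag. Without side information, it can therefore learn preferences at best up to one common permutation of the genres.

### B. Content Request Model

We use the model of [1]. In each slot, user $u$ is independently active with probability $p_{u,\mathrm{ac}}\in(0,1)$. With probability $\upsilon_u\in(0,1)$, an active user requests the other title of the current genre that is most similar to its last request. Otherwise it requests the most popular title of a different genre. We take that genre to be drawn in proportion to the preferences, that is, from
$$R_u(g,g')=\frac{p_{u,g'}}{1-p_{u,g}}\,\mathbb 1\{g'\ne g\}.$$

We assume $G\ge3$, at least two titles per genre, and symmetric similarities without ties. The similarity of consecutive titles never decreases along a most-similar walk, so the walk ends in a cycle of length two. The walk from the most popular title of genre $g$ thus visits distinct titles $(g,0),\dots,(g,d_g+1)$ and then alternates between the last two.

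Let $P_u$ be the transition matrix on these titles. It is irreducible and aperiodic. Its stationary row vector $\pi_u$ gives genre $g$ the mass $\bar\pi_u(g)\propto p_{u,g}(1-p_{u,g})$. The number of steps since the last change of genre is geometric, so
$$\beta_{u,g}:=\pi_u(g,d_g)=\frac{\upsilon_u^{d_g}\,\bar\pi_u(g)}{1+\upsilon_u},\qquad \pi_u(g,d_g+1)=\upsilon_u\beta_{u,g}.\tag{1}$$

### C. Session Model

To measure time, we use a model in which *sessions*, that is, runs of requests within one genre, are independent. Let the $x_{u,g}$ be independent Gamma variables with shape and rate $\Upsilon$. In each epoch, user $u$ opens an independent $\mathrm{Poi}(\lambda x_{u,g})$ number of sessions in genre $g$, where $\lambda=\rho/U$.

The preferences $p_{u,g}=x_{u,g}/\sum_{g'}x_{u,g'}$ are then symmetric Dirichlet, as in [1], and are independent of the activity levels. The parameter $\rho$ is proportional to the refresh period. The opening tags of epoch $t$ give the BS the $U\times G$ count matrix $Y^t$, with its columns in a fresh uniformly random order. Corollary 1 will add the remaining tags.

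The error of an estimate $\hat X$ is
$$\mathrm{err}(\hat X,X)=\min_{\sigma\in S_G}\frac1{UG}\sum_{u,g}|\hat x_{u,\sigma(g)}-x_{u,g}|.$$
In expectation, this is within $O(G^{-1/2})$ of the mean $\ell_1$ error of $\hat X/G$ as an estimate of the preference vectors. A constant guess achieves $b:=\min_a\mathbb E|x_{1,1}-a|\le1$. For $0<\varepsilon<b$, let $T_\varepsilon$ be the least number of epochs for which some estimator has expected error at most $\varepsilon$.

### D. Preliminaries

The positive constants $K$ and $c$ may change from line to line and may depend on fixed parameters, but never on $U,G,\rho,T$. "With high probability" (w.h.p.) refers to $G\to\infty$.

We use the Rosenthal–Burkholder inequality [16]. For $q\ge2$ and martingale differences $\zeta_i$ in a Hilbert space,
$$\Big\|\sum_i\zeta_i\Big\|_q\le K_q\Big\|\sum_i\mathbb E\big[|\zeta_i|^2\,\big|\,\mathcal F_{i-1}\big]\Big\|_{q/2}^{1/2}+K_q\Big(\sum_i\|\zeta_i\|_q^q\Big)^{1/q}.\tag{2}$$
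In particular, $\|\sum_i\zeta_i\|_q^2\le K\sum_i\|\zeta_i\|_q^2$.

## III. Identifiability Under Slot-by-Slot Re-Tagging

**Theorem 1.** *Consider the model of Section II-B with a new mapping in every slot. For Lebesgue-almost every $(p_1,p_2,\upsilon_1,\upsilon_2)$ and every catalog, the infinite record of two users' tags almost surely determines $\upsilon_1$, $\upsilon_2$ and the multiset $\{(p_{1,g},p_{2,g},d_g)\}_{g}$. No knowledge of the similarities is needed.*

*Proof.* **Step 1: observable quantities.** Let $\circ$ denote the entrywise product, and put $v=\pi_1\circ\pi_2$ and $H_{ij}=P_1^i\circ P_2^j$ for $i,j\ge1$.

Consider an activity pattern with $m+1$ slots in which both users are active. Between the $s$th and $(s+1)$th of them, let user 1 be active alone $i_s-1$ times and user 2 alone $j_s-1$ times. This pattern has positive frequency. By the ergodic theorem, the fraction of its occurrences in which all $m+1$ joint slots show equal tags tends to
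$$vH_{i_1j_1}\cdots H_{i_mj_m}\mathbf 1.\tag{3}$$

We now use the classical minimal realization, as in [14]. Let $\mathcal R$ be the span of the vectors $vH$, where $H$ ranges over all products of the $H_{ij}$, including the empty product. Let $\mathcal N=\{y\in\mathcal R: yH\mathbf 1=0\text{ for all }H\}$. If two models have the same numbers (3), then $vH\mapsto v'H'$ induces an isomorphism of their quotients $\mathcal R/\mathcal N$ that respects every $H_{ij}$. So the BS knows this quotient and its operators up to isomorphism.

**Step 2: the spectrum.** Functions of the genre alone form an invariant subspace of $P_1$, on which it acts as $\upsilon_1I+(1-\upsilon_1)R_1$. With $t_g=p_{1,g}/(1-p_{1,g})$, the matrix $R_1$ is similar to $\sqrt t\sqrt t^{\top}-\mathrm{diag}(t)$. By strict interlacing, its eigenvalues are simple when the $p_{1,g}$ are distinct. This gives $G$ eigenvalues $\mu$ of $P_1$, whose eigenvectors $f_\mu$ form a basis of the genre functions.

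On row vectors with zero mass in each genre, $P_1$ acts as $\upsilon_1$ times the shift along the walks. Its eigenvalues there are $0$ and $-\upsilon_1$. The latter has multiplicity $G$ and eigenspace
$$\mathcal L=\mathrm{span}_g\{\Delta_g\},\qquad \Delta_g=e_{g,d_g}-e_{g,d_g+1}.$$
For almost all parameters, no $\mu$ equals $0$ or $-\upsilon_1$. Then, for large $i$,
$$P_1^i=\sum_\mu\mu^if_\mu q_\mu+(-\upsilon_1)^i\,\Pi_1,$$
where the $q_\mu$ are the dual left eigenvectors and $\Pi_1$ is a projection with row space $\mathcal L$.

Put $D_u=\mathrm{diag}(\pi_u)$. Letting $j\to\infty$ gives
$$\lim_jH_{ij}=P_1^iD_2=\sum_\mu\mu^iE_\mu+(-\upsilon_1)^iB_1,\tag{4}$$
with $E_\mu=f_\mu q_\mu D_2$ and $B_1=\Pi_1D_2$. These coefficients lie in the span of the $H_{ij}$, so they act on $\mathcal R/\mathcal N$. Expansions in distinct nonzero exponentials are unique. Hence the BS knows every nonzero induced coefficient, together with its base $\mu$ or $-\upsilon_1$. Exchanging the users defines $B_2=\Pi_2D_1$.

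**Step 3: nondegeneracy.** We claim that, for almost all parameters,

- (a) $vf_\mu\ne0$ and $q_\mu D_2\mathbf 1\neq0$ for every $\mu$;
- (b) the vectors $q_\mu D_2\Pi_1$ span $\mathcal L$.

Fix $(d_g)$ and a vector $p_1$ with distinct entries. Each condition says that a rational function of $(\upsilon_1,\upsilon_2,p_2)$ is nonzero. It suffices to show that none of these functions vanishes identically.

The genre masses $\bar q_\mu$ of the $q_\mu$ form a left eigenbasis of $R_1$ and do not depend on $\upsilon_1$. With $z=\upsilon_1/\mu$, the eigenvector equation gives
$$q_\mu(g,j)=\bar q_\mu(g)\cdot\begin{cases}(1-z)z^j,&j<d_g,\\ z^j/(1+z),&j\in\{d_g,d_g+1\}.\end{cases}$$
Let $\upsilon_1\to1$. Then $z\to1$, and $\Pi_1$ tends to the spectral projection of the shift at $-1$. That projection sends $e_{g,d_g}$ to $\Delta_g/2$ and $e_{g,d_g+1}$ to $-\Delta_g/2$. By (1),
$$q_\mu D_2\Pi_1\to\frac{1-\upsilon_2}4\sum_g\bar q_\mu(g)\beta_{2,g}\Delta_g .$$
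These limits span $\mathcal L$, which proves (b). Likewise,
$$q_\mu D_2\mathbf 1\to\frac12\sum_g\bar q_\mu(g)\upsilon_2^{d_g}\bar\pi_2(g),\qquad vf_\mu\to\frac12\sum_g\bar\pi_1(g)f_\mu(g)\upsilon_2^{d_g}\bar\pi_2(g).$$
Both are nonzero linear forms in $\bar\pi_2$. For $G\ge3$, the functions $p_g(1-p_g)$ are linearly independent on the simplex, as evaluation at the midpoints of its edges shows. This proves (a).

We discard the resulting null sets for all of the countably many $(d_g)$ and for both orders of the users. We also discard $\upsilon_1=\upsilon_2$.

**Step 4: isolating the genres.** Let $\mathcal S_u=\mathrm{span}_g\{e_{g,d_g}-\upsilon_ue_{g,d_g+1}\}$, so that $\mathcal LD_u=\mathcal S_u$ by (1). By (a), $\mathcal R$ contains $q_\mu D_2$, which is a multiple of $vE_\mu$. By (b), $\mathcal RB_1=\mathcal S_2$, and symmetrically $\mathcal RB_2=\mathcal S_1$. Thus $\mathcal R$ contains $\mathcal C=\mathcal S_1\oplus\mathcal S_2$, the space of all row vectors supported on the cycles.

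For $y\in\mathcal C$ we have $yE_\mu\mathbf 1=(yf_\mu)(q_\mu D_2\mathbf 1)$. Hence (a) gives
$$yE_\mu\in\mathcal N\text{ for all }\mu\iff y\in\mathcal L.\tag{5}$$
In particular, $\mathcal C\cap\mathcal N\subseteq\mathcal L$. If $y\in\mathcal C\cap\mathcal N$, then $yB_1=yD_2$ lies in $\mathcal S_2\cap\mathcal N\subseteq\mathcal S_2\cap\mathcal L=\{0\}$, so $y=0$. Therefore $\mathcal C$ embeds in $\mathcal R/\mathcal N$.

On the quotient, each $E_\mu$ has rank one while $B_1$ has rank $G$. So the BS recognizes $B_1$ and $\upsilon_1$ in (4), and similarly $B_2$ and $\upsilon_2$. It obtains $\mathcal S_1$ and $\mathcal S_2$ as images, and $\mathcal L$ from (5).

Now apply $B_1$ to $\mathcal L$ and project back onto $\mathcal L$ along $\mathcal S_1$. Since $\Delta_gB_1=\beta_{2,g}(e_{g,d_g}-\upsilon_2e_{g,d_g+1})$, the resulting operator is
$$\Delta_g\mapsto\frac{\upsilon_2-\upsilon_1}{1-\upsilon_1}\,\beta_{2,g}\,\Delta_g.$$
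Exchanging the users gives a second operator that is diagonal in the same basis. Their joint eigenvalues reveal the multiset $\{(\beta_{1,g},\beta_{2,g})\}_g$.

**Step 5: reading off the parameters.** By (1), the equation $(1+\upsilon_1)\sum_g\beta_{1,g}\upsilon_1^{-d'_g}=1$ holds for $d'=d$. For any other integer vector $d'$, it is a nontrivial linear condition on $\bar\pi_1$, which fails outside a null set. So the $d_g$ are determined, and with them $\bar\pi_1$ and $\bar\pi_2$.

Finally, $\bar\pi_u(g)=\sum_{g'\ne g}a_ga_{g'}$ for a positive multiple $a$ of $p_u$. Thus $\bar\pi_u$ is the gradient of $\sum_{g<g'}a_ga_{g'}$ with respect to $\log a$. This function is strictly convex in $\log a$ for $G\ge3$, so $\bar\pi_u$ determines $p_u$. ∎

**Remark 1.** Applying Theorem 1 to the pairs $(1,u)$ recovers every $P_u$ under one common labeling, because the $p_{1,g}$ are distinct. These are the next-request laws that RawHFL is trained to predict. Knowing the preferences of a single user then names all the genres. Memory is essential here: if requests were independent draws from $p_u$, two users would reveal only the number $\sum_gp_{1,g}p_{2,g}$.

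## IV. The Delay Bought by Re-Tagging: Converse and Attack

**Theorem 2.** *Consider the session model. Fix $\Upsilon>0$, $\varepsilon\in(0,b)$, $c_0>0$ and an integer $k\ge2$. Let $G\to\infty$ with $U\le G^{O(1)}$ and*
$$U^{k-2}\log G=o(G),\qquad G=o(U^{k-1}),\qquad c_0/G\le\rho\le1.\tag{6}$$
*Then $T_\varepsilon=\Theta(UG\rho^{-k})$. Equivalently, the BS must observe*
$$\rho GT_\varepsilon=\Theta\big(UG\cdot G\rho^{-(k-1)}\big)$$
*sessions on average, where $k-1=\lceil\log_UG\rceil$.*

The threshold has a simple origin. Coincidences of fewer than $k$ sessions estimate only $O(U^{k-1})$ numbers, too few for $UG$ unknowns. All the remaining information arrives at $O(\rho^k)$ nats per epoch. We prove the lower bound first. The general plan, a mutual information bound and a search over candidate columns, follows [9], [10].

### A. Converse

**Lemma 1.** *If an estimator has expected error at most $\varepsilon<b$, then $I(X;\hat X)\ge\Upsilon(b-\varepsilon)^2UG/8-G\log G$.*

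*Proof.* Let $x,x'$ be independent entries, let $a$ be fixed, and let $0\le s\le\Upsilon/2$. Since $\mathbb E|a-x|\ge b$, symmetrization gives
$$\mathbb Ee^{s(b-|a-x|)}\le\mathbb E\cosh\big(s(x-x')\big)=(1-s^2/\Upsilon^2)^{-\Upsilon}\le e^{2s^2/\Upsilon}.$$
Under the product of the marginals of $X$ and $\hat X$, it follows that $\mathbb Ee^{sUG(b-\mathrm{err})}\le G!\,e^{2s^2UG/\Upsilon}$. The Donsker–Varadhan inequality yields
$$sUG(b-\varepsilon)\le I(X;\hat X)+G\log G+2s^2UG/\Upsilon.$$
Take $s=\Upsilon(b-\varepsilon)/4$. ∎

**Lemma 2.** *For every fixed $k\ge2$, all large $U$ and $G$, and $c_0/G\le\rho\le1$,*
$$I(X;Y^1,\dots,Y^T)\le K\big(U^{k-1}\log(e/\rho)+T\rho^k\big).$$

*Proof.* **Step 1: one entry.** Let $y\sim\mathrm{Poi}(\lambda x)$ have marginal law $\nu$, and put $\Lambda(x,y)=\Pr(y\mid x)/\nu(y)$. Let $L_j$ be the orthonormal polynomials of the Gamma law. For fixed $y$, we have the $L^2$ expansion
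$$\Lambda(x,y)=\sum_{j\ge0}L_j(x)\phi_j(y),\qquad\phi_j(y)=\mathbb E[L_j(x)\mid y].$$
We recall a standard fact about this pair [15]. The conditional moments $\mathbb E[x^j\mid y]$ and $\mathbb E[y^j\mid x]$ are polynomials of degree $j$, with leading coefficients $(\Upsilon+\lambda)^{-j}$ and $\lambda^j$. The self-adjoint operator $f\mapsto\mathbb E[\mathbb E[f\mid y]\mid x]$ therefore has eigenfunctions $L_j$ and eigenvalues $\theta^j$, where $\theta=\lambda/(\Upsilon+\lambda)$. Hence $\mathbb E\phi_i\phi_j=\theta^j\mathbb 1\{i=j\}$.

Direct integration also gives
$$\sum_j\phi_j(y)^2=(1-\theta^2)^{-\Upsilon}\Big(\frac{\Upsilon+\lambda}{\Upsilon+2\lambda}\Big)^{2y}\frac{\Gamma(\Upsilon+2y)\Gamma(\Upsilon)}{\Gamma(\Upsilon+y)^2}\le(1-\theta^2)^{-\Upsilon}K^y.\tag{7}$$

**Step 2: one epoch.** For the rest of the proof, $\mathbb E$ treats $X$ and $Y$ as independent, with $Y\sim\nu^{\otimes UG}$. For $A\in\mathbb N^{U\times G}$, put $L_A(X)=\prod L_{A_{u,g}}(x_{u,g})$, and define $\phi_A(Y)$ in the same way. The degree of $A$ is the sum of its entries. For an orbit $O$ of such matrices under column permutations, put
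$$L_O=|O|^{-1/2}\sum_{A\in O}L_A,\qquad\phi_O=|O|^{-1/2}\sum_{A\in O}\phi_A.$$
The $L_O$ are orthonormal, and the $\phi_O$ are orthogonal with $\mathbb E\phi_O^2=\theta^{\deg O}$. Averaging over the shuffle shows that the density of one epoch given $X$, relative to $\nu^{\otimes UG}$, is
$$\ell(X,Y)=\sum_OL_O(X)\phi_O(Y).$$

Let $n_j$ count the orbits of degree $j$. An orbit is specified by its multiset of nonzero columns. So, with $z=2/(\Upsilon U)$,
$$\sum_jn_jz^j\le\prod_{\alpha\in\mathbb N^U\setminus\{0\}}\big(1-z^{\sum_u\alpha_u}\big)^{-1}\le\exp\big((1-z)^{-U-1}\big)\le K.$$
Since $\theta\le\rho z/2$, we obtain
$$n_j\le K(\Upsilon U/2)^j,\qquad n_j\theta^j\le K(\rho/2)^j.\tag{8}$$
Let $\ell'$ be the part of $\ell$ of degree less than $k$. By (8),
$$\mathbb E(\ell-\ell')^2\le K\rho^k.\tag{9}$$

**Step 3: the truncation is rarely small.** We show that
$$\mathbb E(\ell'-1)^{2k}\le K\rho^k.\tag{10}$$

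First, every polynomial $f$ of degree less than $k$ in the entries of $X$ satisfies $\|f\|_{2k}\le K\|f\|_2$. To see this, expose the entries one at a time. The $i$th martingale difference is $\zeta_i=\sum_{1\le j<k}L_j(x_i)f_{ij}$, where the $f_{ij}$ are polynomials of lower degree in the earlier entries. Induction on the degree gives $\|\zeta_i\|_{2k}\le K\|\zeta_i\|_2$, and (2) completes the induction.

Applying this for fixed $Y$ gives
$$\mathbb E(\ell'-1)^{2k}\le K\,\mathbb EV^k,\qquad V=\sum_{1\le\deg O<k}\phi_O(Y)^2.$$

For a column $y\in\mathbb N^U$, define the mean-zero Hilbert-space vector $\Phi(y)=\big(\prod_u\phi_{\alpha_u}(y_u)\big)_{\alpha\ne0}$. By (7),
$$|\Phi(y)|^2\le(1-\theta^2)^{-\Upsilon U}K^{\sum_uy_u}-1.$$
The first factor is at most $1+K\rho$. Moreover, for any fixed $a>1$,
$$\mathbb E\big[a^{\sum_uy_u};\,y\ne0\big]=\Big(1-\frac{\lambda(a-1)}\Upsilon\Big)^{-\Upsilon U}-\Big(1+\frac\lambda\Upsilon\Big)^{-\Upsilon U}\le K\rho.$$
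Hence $\mathbb E|\Phi|^q\le K\rho$ for $q\in\{2,2k\}$.

Let $Y_h$ be the $h$th column of $Y$, and put
$$S_j(m)=\sum_{h_1<\dots<h_j\le m}\Phi(Y_{h_1})\otimes\dots\otimes\Phi(Y_{h_j}),\qquad S_0=1.$$
This is a martingale in $m$ with increments $S_{j-1}(m-1)\otimes\Phi(Y_m)$. For $s_j=\max_{m\le G}\|S_j(m)\|_{2k}$, inequality (2) and $G\rho\ge c_0$ give
$$s_j\le K\big((G\rho)^{1/2}+(G\rho)^{1/(2k)}\big)s_{j-1}\le K(G\rho)^{1/2}s_{j-1}.$$

Suppose $O$ has nonzero columns $\alpha_1,\dots,\alpha_j$, and that this list is fixed by $r$ permutations. Then $|O|=G(G-1)\cdots(G-j+1)/r$. Also, $r\sum_{A\in O}\phi_A$ is the $(\alpha_1,\dots,\alpha_j)$ coordinate of the sum of $S_j(G)$ over all $j!$ orderings of its tensor factors. Therefore
$$V\le K\sum_{j=1}^{k-1}G^{-j}|S_j(G)|^2.$$
This gives $\|V\|_k\le K\rho$ and proves (10).

**Step 4: revealing the low degrees.** Put $\delta=\rho^{k/2}$ and $M=\big(\lfloor L_O(X)/\delta\rfloor\big)_{1\le\deg O<k}$. Each coordinate is an integer with second moment at most $4/\delta^2$. By (8), the entropy of $M$ is at most $KU^{k-1}\log(e/\rho)$.

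Define $\ell''=1+\sum_O\delta M_O\phi_O$ and $Q=\max(\ell'',1/2)$. The function $Q$ depends on $X$ only through $M$, and
$$|\ell-Q|\le|\ell-\ell'|+2^{k-1}|\ell'-1|^k+|\ell'-\ell''|.$$
By (8), $\mathbb E(\ell'-\ell'')^2\le K\delta^2$. Together with (9) and (10), this gives $\mathbb E(\ell-Q)^2\le K\rho^k$.

For fixed $X$, the relative entropy of $\ell$ with respect to the normalized $Q$ is at most
$$\int\Big(\ell\log\frac\ell Q-\ell+Q\Big)\le\int\frac{(\ell-Q)^2}Q\le2\int(\ell-Q)^2.$$
The epochs are independent given $X$, so $I(X;Y^1,\dots,Y^T\mid M)\le KT\rho^k$. Adding the entropy of $M$ proves the lemma. ∎

Under (6), both $U^{k-1}\log(e/\rho)$ and $G\log G$ are $o(UG)$. Lemmas 1 and 2 thus give $T_\varepsilon\ge cUG\rho^{-k}$.

### B. A Matching Attack

Write $\langle w,w'\rangle=U^{-1}\sum_uw_uw'_u$, with norm $\|\cdot\|$. Let $\xi_g=\sqrt\Upsilon\,(x_{\cdot,g}-1)$. An entry $\xi$ of this vector has mean $0$, variance $1$, third moment $\kappa=2/\sqrt\Upsilon$ and exponential tails. Since $G\le U^{k-1}$, high moments and a union bound show that w.h.p.
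$$|\langle\xi_g,\xi_{g'}\rangle-\mathbb 1\{g=g'\}|\le U^{-1/3}\quad\text{for all }g,g'.\tag{11}$$
Likewise, w.h.p. the average of any fixed function of polynomial growth over each column is within $o(1)$ of its mean.

Fix a small $\tau>0$ and put $\eta=\tau^6$. Choose a function $\chi$ with finite range $\mathcal A$ such that $\mathbb E(\chi(\xi)-(1-\eta/2)\xi)^2\le\eta^2/16$. A *candidate* is a vector $w\in\mathcal A^U$ with $\|w\|\le1$. W.h.p., each $\chi(\xi_g)$ is a candidate within distance $\eta$ of $\xi_g$.

The attack scores a candidate by its centered $k$-fold coincidences:
$$Z(w,z)=U^{-k}\sum_{u_1,\dots,u_k\text{ distinct}}\ \prod_{i=1}^kw_{u_i}z_{u_i},\qquad F(w)=\frac1T\sum_{t=1}^T\sum_{h=1}^GZ\Big(w,\sqrt\Upsilon\big(Y^t_h/\lambda-1\big)\Big).$$
The score does not depend on the shuffles. Its mean given $X$ is $\bar F(w)=\sum_gZ(w,\xi_g)$.

Let $\psi(s)$ be the cube of $s$ after clipping $s$ to $[-1/\tau,1/\tau]$, and let $\bar\psi(w)=U^{-1}\sum_u\psi(w_u)$. The function $\psi$ is odd and $3\tau^{-2}$-Lipschitz, and $|\psi(s)-s^3|\le\tau s^4$.

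> **Algorithm 1: Coincidence attack**
>
> **Input:** $Y^1,\dots,Y^T$ and $\tau$.
> 1. Accept each candidate with $F(w)\ge1-(k+5)\eta$ and $\bar\psi(w)\ge\mathbb E\psi(\xi)-\tau$.
> 2. Choose a maximal set of accepted candidates with pairwise distances at least $1$.
>
> **Output:** The columns $1+w/\sqrt\Upsilon$ if this set has $G$ members, and the all-ones matrix otherwise.

**Lemma 3.** *If $T=\lceil A_0UG\rho^{-k}\rceil$ with a large enough constant $A_0$, then w.h.p. $|F(w)-\bar F(w)|\le\eta$ for all candidates.*

*Proof.* Condition on an $X$ that satisfies (11) and whose column averages are at most $2$. Indexed by epoch and true genre, the $TG$ summands of $F(w)$ are independent. In each summand, $z$ has independent coordinates with $\sum_u|\mathbb Ez_u|\le KU$ and $\sum_u\mathbb Ez_u^2\le KU/\lambda$. Grouping pairs of $k$-tuples by the number $j$ of users they share gives
$$\mathbb EZ(w,z)^2\le KU^{-2k}\sum_{j=0}^k(U/\lambda)^jU^{2k-2j}\le K\rho^{-k}.$$

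Each column sum is Poisson with mean at most $2$, so it exceeds $\log G$ with probability $G^{-\omega(1)}$. Set the summands of such columns to zero. W.h.p. this changes none of them, and by Cauchy–Schwarz it changes the mean of $F$ by $o(1)$. The remaining summands are bounded by $K\rho^{-k}\log^kG$.

Bernstein's inequality bounds the probability of a deviation $\eta/2$ by $2\exp(-cT\rho^k/G)\le2e^{-cA_0U}$, where $c$ does not depend on $A_0$. A union bound over $\mathcal A^U$ finishes the proof. ∎

**Lemma 4.** *Write $a_g=\langle w,\xi_g\rangle$. W.h.p., every candidate $w$ has a set $J$ of genres such that $|\bar F(w)-\sum_{g\in J}a_g^k|\le\eta$ and the Gram matrix of $(\xi_g)_{g\in J}$ is within $o(1)$ of the identity in operator norm. The set $J$ contains every $g$ with $|a_g|>1/2$.*

*Proof.* For $k=2$, let $J$ contain all genres. By (11),
$$\Big|\bar F(w)-\sum_ga_g^2\Big|=U^{-2}\sum_{u,g}w_u^2\xi_{u,g}^2\le KG/U=o(1).$$
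For i.i.d. standardized entries with a finite fourth moment and $G/U\to\gamma\in(0,1)$, the extreme eigenvalues of the Gram matrix tend to $(1\pm\sqrt\gamma)^2$ [17]. Here $G=o(U)$. Adding columns and letting $\gamma\to0$ proves the claim.

For $k\ge3$, let $J=\{g:|a_g|>\delta\}$, with $\delta<1/2$ chosen below. By (11), any $m$ genres satisfy $\sum a_g^2\le1+mU^{-1/3}$. Hence $|J|\le\lceil2/\delta^2\rceil$, and the claim on the Gram matrix follows.

If $\|\xi_g\|\le2$, then $|\sum_u(w_u\xi_{u,g})^j|\le KU^{j/2}$ for $2\le j\le k$. Newton's identities therefore give
$$|Z(w,\xi_g)-a_g^k|\le K\sum_{j=2}^k|a_g|^{k-j}U^{-j/2}.\tag{12}$$
So the genres in $J$ contribute $\sum_Ja_g^k+o(1)$ to $\bar F(w)$.

To control the other genres, fix $w$ and put $Z_g'=Z(w,\xi_g)\mathbb 1\{|a_g|\le\delta,\ \|\xi_g\|\le2\}$. These variables are independent, and $|Z'_g|\le K(|a_g|^k+U^{-k/2})$ by (12). The untruncated variable has mean zero and bounded variance, and the excluded event has probability $U^{-\omega(1)}$. Thus $|\mathbb EZ'_g|=U^{-\omega(1)}$.

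Bernstein's inequality gives $\Pr(|a_g|>s)\le2e^{-c_1Us^2}$ for $s\le1$. Fix $D>2\eta^{-1}\log|\mathcal A|$. Because $k\ge3$, we can then choose $\delta$ so small that $DU|Z'_g|\le c_1Ua_g^2/2+o(1)$. Integrating the tail bound gives $\mathbb E\big[Z_g'^2e^{DU|Z_g'|}\big]\le KU^{-k}$. Since $e^s\le1+s+s^2e^{|s|}$,
$$\mathbb Ee^{\pm DUZ'_g}\le\exp\big(KD^2U^{2-k}\big).$$
Using $G=o(U^{k-1})$, we conclude that
$$\Pr\Big(\Big|\sum_gZ_g'\Big|>\eta/2\Big)\le2\exp\big(-D\eta U/2+o(U)\big).$$
A union bound over $\mathcal A^U$ finishes the proof. ∎

*Proof of the upper bound in Theorem 2.* Work on the events above. The constants in $O(\cdot)$ below depend only on $k$ and $\Upsilon$. By Lemma 4, every candidate satisfies $\sum_Ja_g^2\le1+o(1)$.

We first show that $w=\chi(\xi_g)$ is accepted. Here $a_g\ge1-\eta-o(1)$, so the other members of $J$ contribute at most $2\eta+o(1)$ in absolute value. Lemmas 3 and 4 give $F(w)\ge1-(k+4)\eta-o(1)$. Also $\bar\psi(w)\ge\mathbb E\psi(\xi)-3\tau^4-o(1)$, so both tests are passed.

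Conversely, let $w$ be accepted, so that $\sum_Ja_g^k\ge1-O(\eta)$. If $k\ge3$, then some $|a_g|\ge1-O(\eta)$, and $w$ is within $O(\tau^3)$ of $\xi_g$ or of $-\xi_g$. The second case would give $\bar\psi(w)\le-\kappa+O(\tau)$, which the second test excludes.

If $k=2$, then $\|w-\sum_ga_g\xi_g\|=O(\tau^3)$, and so $\bar\psi(\sum_ga_g\xi_g)\ge\kappa-O(\tau)$. Symmetrization and the contraction principle [18] give
$$\mathbb E\sup_{\gamma\in\mathbb R^G,\ |\gamma|_2\le2}\Big|\bar\psi\Big(\sum_g\gamma_g\xi_g\Big)-\mathbb E\psi\Big(\sum_g\gamma_g\xi_{1,g}\Big)\Big|\le K\sqrt{G/U}=o(1).$$
The inner expectation equals $\kappa\sum_g\gamma_g^3+O(\tau)$, because the fourth moments are uniformly bounded. Hence, w.h.p., $\sum_ga_g^3\ge1-O(\tau)$ for every accepted $w$. This forces some $a_g\ge1-O(\tau)$.

In both cases, every accepted candidate is within $O(\sqrt\tau)$ of a column $\xi_g$. The columns are at mutual distance $\sqrt2+o(1)$, so Algorithm 1 selects exactly one candidate for each of them. Its output is bounded, so the failure event adds $o(1)$ to the expected error. The expected error is thus $O(\sqrt\tau)+o(1)$, which is below $\varepsilon$ for small $\tau$. ∎

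**Remark 2.** With a permanent mapping, $\Theta(UG)$ sessions are necessary and sufficient. The empirical rates have expected error at most $(T\lambda)^{-1/2}$, and Lemma 1 applies with $I\le UGT\lambda/\Upsilon$. Re-tagging therefore delays the BS by the factor $\Theta(G\rho^{-\lceil\log_UG\rceil})$. The order is the same whether the BS wants a small error or only a fixed improvement over guessing.

**Corollary 1.** *Theorem 2 remains true under the following two changes.*

1. *The rate of user $u$ is multiplied by a known factor in $[a,1]$, for a fixed $a>0$.*
2. *Each session continues along the most-similar walk with probability $\upsilon_u$ per step, under the mapping in force when it opened. The BS sees each session's full tag sequence. The $\upsilon_u$ and the catalog are independent of $X$, and the genres have a fixed number of titles and i.i.d. features.*

*Proof.* For the upper bound, keep only the opening tags and thin every user's sessions to the common parameter $a\rho$.

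For the lower bound, raise all the factors to $1$, since the BS can undo this by thinning. Reveal all $\upsilon_u$ and $d_g$, and reveal the value $d_g$ behind each column of each $Y^t$. The remaining tags can then be simulated without $X$.

The $d_g$ are i.i.d. with finitely many values, so w.h.p. each possible value is shared by $\Theta(G)$ genres. The observation thus splits into a bounded number of independent session models with the same $U$ and $\rho$. Add their bounds from Lemma 2, and apply Lemma 1 conditionally with error level $(b+\varepsilon)/2$. ∎

## V. Discussions

### A. Design Consequences

Table II lists the first regimes of Theorem 2. Even at $\rho=1$, re-tagging gains a factor of order $G$. Below that point, the return on faster refreshing depends on how many users share a mapping.

**Table II: Delay relative to a permanent mapping**

| Users sharing a mapping | Coincidence order $k$ | Delay factor |
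|---|---|---|
| $G\ll U\le G^{O(1)}$ | 2 | $\Theta(G/\rho)$ |
| $G^{1/2}\ll U\ll G/\log G$ | 3 | $\Theta(G/\rho^2)$ |
| $G^{1/3}\ll U\ll(G/\log G)^{1/2}$ | 4 | $\Theta(G/\rho^3)$ |

Lemma 2 holds for every fixed $k$. Hence, if $\log G\ll U=G^{o(1)}$ and $1/G\le\rho\le G^{-c}$, then $T_\varepsilon$ exceeds every polynomial in $G$. In the session model, a CSP can reach this regime by giving independent mappings to small fixed groups of users.

### B. Limitations

Theorem 1 concerns the request model of [1] but gives no rate. Theorem 2 gives the rate for independent sessions, which omits the rule that consecutive genres differ. It does not cover the transition windows excluded by (6), or $\rho>1$.

The converse protects the preference matrix as a whole, and low-order statistics such as pairwise user similarities may leak earlier. Algorithm 1 takes exponential time, so a computationally bounded BS may need more observations.

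## VI. Conclusion

We analyzed the temporal tags that accompany federated video caching. In the popularity-preference model, the coincidences of two users determine their request laws even when the tags change in every slot. In the session model, re-tagging multiplies the required observation time by $\Theta(G\rho^{-\lceil\log_UG\rceil})$. The refresh period and the number of users per mapping should therefore be chosen together, according to how long the preferences must remain private.
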